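\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\In}{\mathcal I}
\newcommand{\Out}{\mathcal O}
\newcommand{\G}{\mathcal G}
\newcommand{\Cr}{\mathsf C}
\newcommand{\By}{\mathsf B}
\newcommand{\F}{\mathsf F}
\newcommand{\car}{\operatorname{car}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\skel}{\operatorname{skel}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ramp}{\operatorname{ramp}}

\begin{document}

\title{Dead or Lying \\ \Large Exact round complexity of colourless tasks \\ when enough agents are correct}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

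\begin{abstract}
Impure simplicial complexes describe synchronous systems in which agents may crash, and it has been suggested that they also suit agents that may lie. We show that, for finite colourless tasks and deterministic protocols, one explicit family of complexes made from cubical grids governs both kinds of failure. Given enough agents, a task is solvable in $r$ rounds against $t$ faults, where $2\le r\le t+1$, if and only if one of these complexes maps to its output complex in a way that respects the task. The two kinds of failure differ by one halving of the grid.

This determines round complexity exactly. If $k$ is the least number of crashes that makes a task unsolvable in asynchronous shared memory, then for $t\ge k^2$ the task takes exactly $\lceil (t-j)/k\rceil+1$ synchronous rounds. The offset $j\in\{0,\dots,k-1\}$ depends only on the task and the kind of failure. The formula holds for $n\ge t+c$ agents under crashes and for $n\ge ct$ agents under Byzantine failures, where $c$ depends on the task. Every pair $(k,j)$ occurs. We also show that Byzantine $k$-set agreement on $q>k$ values takes exactly $\lfloor t/k\rfloor+1$ rounds when $t\ge k$ and $n\ge 28q^2t$. This refutes a published lower bound of $\lceil t/k\rceil+1$.
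\end{abstract}

\section{Introduction}

In combinatorial topology a run of a distributed protocol is a simplex, whose vertices are the local states of the agents \cite{HKR}. In a synchronous system a crashed agent contributes no vertex, so the complex of all runs is \emph{impure}: its facets have different dimensions. Van Ditmarsch and Kuznets \cite{vDK} give a logic of knowledge for such complexes. They argue that impure synchronous models and pure asynchronous models can stand in for one another. They also expect that incorrect agents can be treated like dead ones, and they leave the analysis of tasks on impure complexes for later work.

We take up the computational side of these questions. Which tasks can be solved in a given number of synchronous rounds? How much of the answer is already fixed by asynchronous solvability? And does it matter whether faulty agents die or lie? The classical answers concern single tasks: against $t$ crashes, consensus takes $t+1$ rounds \cite{FL,DM} and $k$-set agreement takes $\lfloor t/k\rfloor+1$ rounds \cite{CHLT}. We consider arbitrary \emph{colourless} tasks, which constrain only the set of inputs and the set of outputs.

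\begin{example}\label{ex.square}
Two agents crash in the first round, and each leaves the others divided about one bit. In the second round each bit is relayed by its own group, of odd size. A listener records $0$ or $1$ if it hears that value from a majority of the whole group, and otherwise it records $?$. If only one more agent can crash, nobody records $??$. The other eight records form the cycle on the left, and the listeners occupy at most two adjacent positions on it.
\[
\begin{array}{ccccc}
01&-&?1&-&11\\
|&&&&|\\
0?&&&&1?\\
|&&&&|\\
00&-&?0&-&10
\end{array}
\qquad\qquad\qquad
\begin{array}{ccc}
01&-&11\\
|&&|\\
00&-&10
\end{array}
\]
A relay that lies can show one listener a majority for $0$ and another a majority for $1$. The record $?$ then no longer separates these two, and we get the cycle on the right. We will see that, with enough agents and at least two rounds, this is the only difference between dying and lying.
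\end{example}

\begin{example}\label{ex.22}
There are $22$ agents with inputs in $\{0,1,2\}$, and at most three are Byzantine. The correct agents must output at most two values, each the input of a correct agent. Form two groups of eleven. In round $1$ the first group broadcasts its inputs, and everybody adopts the most frequent value received. In round $2$ the second group broadcasts the adopted values, and everybody outputs the most frequent value received. A missing or ill-formed message counts as $0$. In a tie, $0$ beats $1$, $1$ beats $2$, and $2$ beats $0$.

A winning value has at least four votes, so it comes from a correct sender. It therefore suffices that one of the two rounds leaves at most two values. One of the groups contains ten correct agents. If each value wins for some listener in that group's round, their ten votes must be split $4,3,3$. But the leading value wins the tie against one of the other two, which then cannot win. So two rounds suffice, where the lower bound stated in \cite{MH} would require three.
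\end{example}

\paragraph*{Our results.}
Tasks are finite and colourless, protocols are deterministic, and there are $n$ agents of which at most $t$ are faulty. We subdivide the input complex into a cubical grid and give each small cube a cost. The cubes of cost at most $t$ form the \emph{grid complex}, which is in general impure. For $2\le r\le t+1$ and sufficiently many agents, a task is solvable in $r$ rounds if and only if some grid complex has a suitable simplicial map to the output complex (Theorem~\ref{thm.char}).

Suppose that the task is not wait-free solvable, and let its \emph{index} $k$ be the least number of crashes that makes it unsolvable asynchronously. For $t\ge k^2$ its round complexity is exactly
\[ \Big\lceil \frac{t-j}{k}\Big\rceil+1, \]
provided that $n\ge t+c$ for crashes and $n\ge ct$ for Byzantine failures, with $c$ depending on the task (Theorem~\ref{thm.main}). The \emph{offset} $j$, with $0\le j<k$, is read off from grid complexes. Every such pair $(k,j)$ occurs. We compute the offsets of set agreement and of approximate agreement on cycles.

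\paragraph*{Relevance for distributed computing.}
In the stated range, asynchronous solvability fixes the synchronous round complexity exactly when $k$ divides $t$, and otherwise it leaves two possibilities. Lying costs at most one round more than dying, and nothing when $k$ divides $t$. The extra round is never needed for set agreement. It is needed for agreement on a cycle of length $5$, $6$, $7$ or $8$ when $t$ is odd.

\paragraph*{Survey of related works.}
Topological lower bounds for synchronous crashes are found in \cite{CHLT,HRT,HR}, and a reduction to asynchronous impossibility in \cite{Gafni}. Closest to our applications are \cite{MH}, on Byzantine set agreement, and \cite{AER}, on approximate agreement on graphs. Our lower bound adapts the construction of \cite{CHLT}. Section~\ref{sec.lit} gives a detailed comparison.

\paragraph*{Outline.}
Section~\ref{sec.prelim} recalls tasks and protocols. Section~\ref{sec.grid} defines grid complexes. Section~\ref{sec.lower} turns protocols into labellings of grid complexes, and Section~\ref{sec.upper} does the converse. Section~\ref{sec.rounds} derives the formula for round complexity, and Section~\ref{sec.offsets} computes offsets. Sections~\ref{sec.lit} and~\ref{sec.further} discuss the literature and open questions.

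\section{Technical preliminaries: tasks and protocols}\label{sec.prelim}

A \emph{complex} $K$ is a family of non-empty finite sets, its \emph{simplices}, that is closed under non-empty subsets. A simplex with $d+1$ vertices has dimension $d$. We write $\skel^d K$ for the subcomplex of simplices of dimension at most $d$, and $|K|$ for the geometric realization.

\begin{definition}[Task]
A \emph{(colourless) task} is a triple $(\In,\Out,\Delta)$. Here $\In$ and $\Out$ are finite complexes, and $\Delta$ assigns to each $\sigma\in\In$ a non-empty subcomplex $\Delta(\sigma)$ of $\Out$, such that $\tau\subseteq\sigma$ implies $\Delta(\tau)\subseteq\Delta(\sigma)$.
\end{definition}
We write $V$ for the set of vertices of $\In$, which we order linearly and call \emph{values}. We let $q=|V|$, and we let $\omega$ be the number of vertices of $\Out$.

\begin{definition}[Index]
A continuous map $f:|\skel^d\In|\to|\Out|$ is \emph{carried} if $f(|\sigma|)\subseteq|\Delta(\sigma)|$ for all $\sigma\in\skel^d\In$. The \emph{index} of the task is the least $d$ for which there is no carried map. It is infinite if there is no such $d$.
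\end{definition}
The index is at least $1$. A task is solvable in asynchronous read--write memory against $d$ crashes if and only if there is a carried map on $|\skel^d\In|$ \cite{HR,HKR}. This explains the meaning of the index, but our proofs use only the definition.

\paragraph*{Protocols.}
There is a set $A$ of $n$ agents with distinct names, and each agent has an input in $V$. In every round each agent sends a message to each agent, itself included, and then updates its state deterministically. A recipient knows who sent a message and notices when one is missing. Messages can have any size, and there are no signatures. After round $r$ each correct agent outputs a vertex of $\Out$.

At most $t\ge1$ agents are faulty, in one of two ways $\F\in\{\Cr,\By\}$.
\begin{itemize}
\item \emph{Crash failures} ($\Cr$). A faulty agent follows the protocol until some round, in which an arbitrary subset of its messages is delivered. It sends nothing afterwards. Let $\sigma$ be the set of inputs of all agents.
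\item \emph{Byzantine failures} ($\By$). A faulty agent sends arbitrary messages. As in \cite{MTH}, let $\sigma$ be the set of inputs of the correct agents.
\end{itemize}
A protocol \emph{solves} the task if, in every run with $\sigma\in\In$, the outputs of the correct agents form a simplex of $\Delta(\sigma)$. The \emph{round complexity} is the least $r$ for which there is such a protocol.

\section{Grid complexes}\label{sec.grid}

For a vector $x$ indexed by $V$, let $\supp x=\{v\mid x_v\ne0\}$. Consider
\[ X=\{x\in[0,1]^V \mid \max_v x_v=1 \text{ and } \supp x\in\In\}. \]
The map $x\mapsto x/\sum_v x_v$ is a homeomorphism from $X$ to $|\In|$ that preserves supports. The space $X$ is a union of faces of $[0,1]^V$. Its $d$-skeleton $X^d$ consists of the points with at most $d$ coordinates strictly between $0$ and $1$. We now put a grid of mesh $1/N$ on $X$, and scale it so that grid points have integer coordinates.

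\begin{definition}[Cube and cost]
Let $N\ge1$, with $N$ even if $\F=\Cr$. A \emph{cube} is a product $Q=\prod_{v\in V}Q_v$ such that:
\begin{itemize}
\item each factor $Q_v$ is a subset of $\{0,\dots,N\}$ of the form $\{h\}$ or $\{h,h+1\}$;
\item some factor is $\{N\}$;
\item the \emph{carrier} $\car Q=\{v\mid Q_v\ne\{0\}\}$ is a simplex of $\In$.
\end{itemize}
A factor is \emph{inner} if it is neither $\{0\}$ nor $\{N\}$. It is \emph{expensive} if it has two elements, or if $\F=\Cr$ and it consists of one odd number. For $r\ge1$ we put
\[ \cost_r Q=(r-1)\cdot(\text{number of inner factors})+(\text{number of expensive factors}). \]
\end{definition}
Thus a factor costs $0$, $r-1$ or $r$. Informally, coordinate $v$ measures an agent's confidence that $v$ is an input. The adversary must spend a fault in each of the first $r-1$ rounds to keep this confidence away from $0$ and $N$. It must spend one more in the last round to make the agents disagree about it. Odd numbers play the role of $?$ in Example~\ref{ex.square}.

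\begin{definition}[Grid complex and labelling]
The \emph{grid complex} $\G^\F_N(t,r)$ consists of the non-empty subsets of the cubes $Q$ with $\cost_r Q\le t$. A \emph{labelling} of a family of cubes is a map $g$ from their points to the vertices of $\Out$, such that $g(Q)\in\Delta(\car Q)$ for every cube $Q$ in the family. A labelling of $\G^\F_N(t,r)$ is a labelling of the cubes of cost at most $t$.
\end{definition}

A cube whose carrier has dimension at most $d$ has at most $d$ inner factors. When all such cubes have to be labelled, labellings amount to continuous maps.

\begin{lemma}\label{lem.cont}
Let $d\ge0$.
\begin{enumerate}
\item If, for some $N$, the cubes with a carrier of dimension at most $d$ have a labelling, then there is a carried map on $|\skel^d\In|$.
\item If there is a carried map on $|\skel^d\In|$, then for all large $N$ the cubes with at most $d$ inner factors have a labelling.
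\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, interpolate $g$ multilinearly on the convex hull of each cube $Q$. The values lie in the simplex $g(Q)$, and the interpolations agree on common faces. A point with support $\sigma$ lies in the hull of a cube with carrier $\sigma$, so the resulting map is carried.

For the second item, let $f$ be the carried map. Define $\mu:X\to|\In|$ in barycentric coordinates by
\begin{equation}\label{eq.mu}
\mu(x)_v=x_v\prod_{u<v}(1-x_u).
\end{equation}
These numbers sum to $1$ because some $x_v$ equals $1$. They vanish beyond the least such $v$, and they vanish outside $\supp x$. Hence $\psi=f\circ\mu$ is defined on $X^d$, and $\psi(x)\in|\Delta(\supp x)|$.

The open stars of the vertices of $\Out$ cover $|\Out|$, and $X^d$ is compact. So for large $N$ each grid point $x$ of $X^d$ has a vertex $g(x)$ whose open star contains $\psi(z)$ for all $z\in X^d$ with $\|z-x/N\|_\infty\le1/N$. Let $Q$ have at most $d$ inner factors, and let $z\in X^d$ be its centre, scaled by $1/N$. Then $\supp z=\car Q$. Every element of $g(Q)$ is a vertex of the smallest simplex containing $\psi(z)$, and that simplex belongs to $\Delta(\car Q)$.
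\end{proof}

\section{From protocols to labellings}\label{sec.lower}

Fix $r\ge1$. We first recall the chain of runs behind the lower bound for consensus \cite{FL,DM}, in a form that keeps track of the last round. We then superimpose one copy of the chain for each value, following \cite{CHLT}.

\begin{definition}[Scenario]
A \emph{message} of agent $a$ is either a triple $(a,b,\rho)$ with $b\ne a$ and $1\le\rho<r$, for what $a$ sends to $b$ in round $\rho$, or the pair $(a,r)$, for all that $a$ sends in round $r$. A \emph{scenario} is a pair $s=(U,D)$, where $U\subseteq A$ is a set of \emph{marked} agents and $D$ is a set of \emph{lost} messages. We require that if a message of $a$ is lost, then so are all messages of $a$ from later rounds.

Agent $a$ is \emph{silent} if $(a,r)\in D$, and $Z(s)$ is the set of silent agents. For $0\le\rho<r$, an agent is \emph{mute after $\rho$} if all its messages from rounds after $\rho$ are lost.
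\end{definition}

Two scenarios are joined by a \emph{visible step} if they differ in exactly one message $(a,r)$. They are joined by an \emph{invisible step} if they differ in exactly one message $(a,b,\rho)$, where $b$ is mute after $\rho$, or if they differ exactly in the marking of one agent $b$ that is mute after $0$.

\begin{lemma}\label{lem.path}
There is a path of steps from $(\emptyset,\emptyset)$ to $(A,\emptyset)$ on which no scenario has more than $r$ silent agents.
\end{lemma}
\begin{proof}
Let $s[a,\rho]$ be $s$ with all messages of $a$ from rounds $\rho,\dots,r$ lost. By downward induction on $\rho$ we show that there is a path from $s$ to $s[a,\rho]$ on which at most $r-\rho+1$ agents outside $Z(s)$ are silent at a time.

For $\rho=r$ we need at most one visible step. For $\rho<r$ we first go to $s[a,\rho+1]$. We then lose the remaining messages $(a,b,\rho)$ one by one. Let $s'$ and $s''$ be the scenarios before and after the loss of $(a,b,\rho)$. Both have silent set $Z(s)\cup\{a\}$. We go from $s'$ to $s'[b,\rho+1]$, take an invisible step to $s''[b,\rho+1]$, and follow the path from $s''$ to $s''[b,\rho+1]$ backwards. By induction, at most $r-\rho$ agents outside $Z(s)\cup\{a\}$ are silent at a time. This proves the claim.

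To mark an agent $a$ in a scenario $s$ without lost messages, go to $s[a,1]$, mark $a$ by an invisible step, and restore the messages of $a$. We do this for each agent in turn.
\end{proof}

Cut this path at its visible steps, and call the pieces \emph{stages}. Within a stage the silent set is constant, and from one stage to the next it gains or loses one agent. The first and last stages are single scenarios, since an invisible step needs a silent agent. If $r$ is even, we repeat the first stage once and the last stage once. Number the stages $0,\dots,M$, and let $Z_h$ be the silent set of stage $h$. By parity, $M$ is even and
\begin{equation}\label{eq.stages}
Z_0=Z_M=\emptyset,\qquad |Z_h|\le r \text{ for all } h,\qquad |Z_h|\le r-1\text{ for even } h.
\end{equation}
Moreover,
\begin{equation}\label{eq.three}
|Z_h\cup Z_{h+1}\cup Z_{h+2}|\le r\quad\text{for even } h<M.
\end{equation}
This is clear if $Z_{h+1}$ contains both of its neighbours. Otherwise it is contained in one of them, which has at most $r-1$ elements, and the other neighbour adds at most one agent.

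\begin{proposition}\label{prop.lower}
Let $r\ge1$ and $n\ge t+\omega(\omega+2q)$. If an $r$-round protocol solves the task against $t$ failures of kind $\F$, then $\G^\F_N(t,r)$ has a labelling for some $N$.
\end{proposition}
\begin{proof}
For $\F=\Cr$, let $N=M$ and let the coordinate $h$ stand for stage $h$. For $\F=\By$, let $N=M/2$ and let $h$ stand for stage $2h$.

\emph{The view at a point.} Given a vertex $x$ of the grid complex, choose for each $v$ a scenario $s_v$ from the stage of $x_v$. Give each agent as input the largest $v$ such that $s_v$ marks it. There is such a $v$ because some coordinate is $N$, and it lies in $\supp x$. Run the protocol for $r-1$ rounds, losing every message that is lost in some $s_v$. Let $Z(x)=\bigcup_v Z(s_v)$. The \emph{view} at $x$ consists of the resulting states of the agents outside $Z(x)$.

Suppose that one $s_v$ takes a step, while another coordinate stays at $N$. A visible step changes no state. An invisible step can change only the state of the agent $b$ in its definition, because nobody hears from $b$ afterwards. That agent is silent in $s_v$. Therefore:
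\begin{quote}
$(*)$ A step of $s_v$ does not change the state of an agent that is not silent in $s_v$.
\end{quote}
In particular, the view at $x$ does not depend on the choice of the $s_v$.

For $a\notin Z(x)$, let $\delta_a(x)$ be the output of $a$ when in round $r$ it receives the messages prescribed by this view, and nothing from $Z(x)$. Let $g(x)$ be a most frequent value among the $\delta_a(x)$.

\emph{Choosing witnesses.} Let $\cost_r Q\le t$. For each $v$, let $H_v$ be the union of the silent sets of all stages from that of $\min Q_v$ to that of $\max Q_v$. By \eqref{eq.stages} and \eqref{eq.three}, $|H_v|$ is at most the cost of the factor $Q_v$. So $H=\bigcup_v H_v$ has at most $t$ elements.

For $x\in Q$ we have $Z(x)\subseteq H$ and $|H\setminus Z(x)|\le2q$. At least $(n-t)/\omega\ge\omega+2q$ agents $a\notin Z(x)$ satisfy $\delta_a(x)=g(x)$, so at least $\omega$ of them are outside $H$. Hence we can choose, for each $o\in g(Q)$, a point $x^o\in Q$ and an agent $a_o\notin H$ with $\delta_{a_o}(x^o)=o$, in such a way that the $a_o$ are distinct.

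We now construct a run with faulty set $H$ and inputs in $\car Q$ in which every $a_o$ outputs $o$. This gives $g(Q)\in\Delta(\car Q)$.

\emph{Crash failures.} If $Q_v=\{h,h+1\}$, represent these two stages by the last scenario of stage $h$ and the first scenario of stage $h+1$. They differ at most in a message of round $r$. If $Q_v$ is a singleton, fix any scenario of its stage. All points of $Q$ now give the same inputs and the same first $r-1$ rounds. These rounds are a legal run with crashes. An agent that crashes in them belongs to $Z(x)$ for all $x\in Q$. In round $r$ the other agents of $H$ crash. Each of them reaches $a_o$ exactly if it is not in $Z(x^o)$. Then $a_o$ outputs $\delta_{a_o}(x^o)=o$.

\emph{Byzantine failures.} Take the inputs and the first $r-1$ rounds from any point of $Q$. We can pass between any two points of $Q$ by steps in which no agent outside $H$ is silent. By $(*)$, the agents outside $H$ have the same states in the views at all points of $Q$. In round $r$ each agent of $H$ sends to $a_o$ what the view at $x^o$ prescribes, or nothing if it belongs to $Z(x^o)$. Again $a_o$ outputs $o$.
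\end{proof}

\section{From labellings to protocols}\label{sec.upper}

We construct a protocol that places the correct agents on a cube whose cost is at most the number of faults. It uses pairwise disjoint groups of senders, so that no fault is counted twice. All messages are broadcast, and all agents listen.

The first ingredient is the information gathering protocol of \cite{PSL,BDDS}, stopped early. We include its proof because we need one of its two properties even when there are more faults than rounds.

\begin{lemma}\label{lem.eig}
Let $1\le m\le t$, and let each member of a group of $3t+1$ agents hold a bit. There is an $m$-round protocol in which only the group sends and every agent obtains a bit, with the following properties when at most $t$ members are Byzantine.
\begin{enumerate}
\item If all correct members hold the same bit, then all correct agents obtain it.
\item If fewer than $m$ members are faulty, then all correct agents obtain the same bit.
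\end{enumerate}
\end{lemma}
\begin{proof}
Agents store bits for sequences $w$ of distinct members. A member stores its own bit for the empty sequence. In round $\rho$, member $a$ broadcasts its bit for each $w$ of length $\rho-1$ not containing $a$. Listeners store it for $wa$, with default $0$. At the end each agent \emph{resolves} a sequence of length $m$ to its stored bit, and a shorter sequence to the majority of the resolved bits of its one-member extensions, with ties going to $0$. It obtains the resolved bit of the empty sequence.

A majority of the extensions of any sequence shorter than $m$ end in a correct member. By downward induction on length, if $a$ is correct, then all correct agents resolve $wa$ to the bit that $a$ sent for $w$. The first item follows. If two correct agents resolve a sequence shorter than $m$ differently, then they also resolve one of its extensions differently, and that extension ends in a faulty member. Disagreement on the empty sequence thus yields $m$ distinct faulty members.
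\end{proof}

A crashing agent can create doubt only about its own input. A Byzantine agent can announce many values at once. The next lemma charges it for just one of them.

\begin{lemma}\label{lem.two}
Let $\F=\By$ and $N\ge1$. There is a two-round protocol with $2q(qt+1)+20q^2Nt$ senders such that, when $f\le t$ senders are faulty, the correct agents output points of one cube $Q$ with $\car Q\subseteq\sigma$ and $\cost_2 Q\le f$.
\end{lemma}
\begin{proof}
For $p=1,\dots,2q$ take a group $S_p$ of $qt+1$ agents and a group $R_p$ of $10qNt$ agents. A missing or ill-formed message counts as the least value. In round $1$ the members of $S_p$ broadcast their inputs. Each member of $R_p$ adopts the least among the most frequent values it receives from $S_p$. This value has more than $t$ votes, so it lies in $\sigma$. In round $2$ the members of $R_p$ broadcast the adopted values.

For a given listener, let $\varphi_{p,v}$ be the fraction of $R_p$ that reports $v$. Let $\ramp_{y,z}$ be the function that is $0$ up to $y$, is $1$ from $z$ onwards, and is linear in between. The listener computes
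\begin{align*}
\alpha_v&=\max_p\ \ramp_{0.6,\,0.7}(\varphi_{p,v}), &
\beta_v&=\ramp_{1/(4q),\,1/(2q)}(\varphi_{1,v}),\\
\lambda&=1-\max_{p,v}\ \ramp_{0.8,\,0.9}(\varphi_{p,v}), &
x_v&=\big\lfloor N\max(\alpha_v,\min(\lambda,\beta_v))\big\rfloor,
\end{align*}
and outputs $x$.

Put $\varepsilon=1/(10qN)$. The values of $\varphi_{p,v}$ at two correct listeners differ by at most $\varepsilon$. All ramps have slope at most $10q$, so their values of $x_v$ differ by at most $1$. If $v\notin\sigma$, then all $\varphi_{p,v}\le\varepsilon$, and $x_v=0$.

Some coordinate equals $N$ at all correct listeners. Indeed, if one of them has $\lambda<1$, then it has some $\varphi_{p,v}>0.8$, and all have $\alpha_v=1$. Otherwise all have $\lambda=1$. In that case take $v$ with $\varphi_{1,v}\ge1/q$ at one correct listener, so that all have $\beta_v=1$. Hence the outputs lie in a cube with carrier in $\sigma$. Let $Q$ be the smallest such cube.

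If every $S_p$ contains a faulty agent, then $f\ge2q\ge\cost_2 Q$. So suppose that some $p$ is \emph{clean}, meaning that $S_p$ contains no faulty agent. For a clean $p$, all correct members of $R_p$ report the same value. Its fraction is at least $0.9$ at every correct listener, and the other fractions are at most $0.1$. Therefore $\lambda=0$ and $x_v=\lfloor N\alpha_v\rfloor$ everywhere. Each clean $p$ contributes to $\alpha_v$ a constant, which is $0$ or $1$.

Every $p$ contributes a positive amount, at any correct listener, to at most one fixed coordinate. This is because $\varphi_{p,v}>0.6$ at one listener implies $\varphi_{p,v}>0.5$ at all of them. The factor $Q_v$ can be inner only if some $p$ that is not clean contributes to $v$. It can have two elements only if, for such a $p$, the group $R_p$ also contains a faulty agent. Different coordinates are charged to different $p$, so $\cost_2 Q\le f$.
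\end{proof}

\begin{proposition}\label{prop.upper}
Given $\F$, $q$ and $N$, there is a constant $c$ with the following property. For all $2\le r\le t+1$ there is an $r$-round protocol with at most $ct$ senders such that, when $f\le t$ senders are faulty, the correct agents output points of one cube $Q$ with $\car Q\subseteq\sigma$ and $\cost_r Q\le f$.
\end{proposition}
\begin{proof}
For $\F=\By$ and $r=2$ this is Lemma~\ref{lem.two}. In the other cases the protocol has three parts.

\emph{Opening.} This part takes $e$ rounds and gives every agent one bit for each value $v$. For crashes, $e=1$: a group of $t+1$ agents broadcasts its inputs, and the bit for $v$ says whether $v$ was received. The correct agents can disagree on this bit only if a faulty sender has input $v$. For Byzantine failures, $e=2$: we use Lemma~\ref{lem.two} with grid size $1$, and the bits are the coordinates of the output.

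In both cases the correct agents have bit $0$ for all $v\notin\sigma$, and they all have bit $1$ for some $v$. If they disagree on $d$ bits, then at least $ed$ senders of the opening are faulty.

\emph{Middle.} Let $m=r-1-e$. If $m>0$, then for each $v$ a new group runs the protocol of Lemma~\ref{lem.eig} on the bit for $v$, and every agent replaces its bit by the result. Agreement on a bit persists, with the same value. Disagreement survives only if that group has at least $m$ faulty members. So if the correct agents still disagree on $d$ bits, then at least $(r-1)d$ of the senders used so far are faulty.

\emph{Last round.} For each $v$, a new group $L_v$ of $(2t+1)(N+1)$ agents broadcasts its bits for $v$. Let $\theta_h=(2t+1)h-\frac12$. Let $y$ be the number of ones that a listener receives from $L_v$, and let $y'$ be $|L_v|$ minus the number of zeros that it receives. The listener outputs the point with coordinates
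\[
x_v=\begin{cases}
|\{1\le h\le N\mid \theta_h<y\}| & \text{if } \F=\By,\\[2pt]
|\{1\le h\le N/2\mid \theta_h<y\}|+|\{1\le h\le N/2\mid \theta_h<y'\}| & \text{if } \F=\Cr.
\end{cases}
\]
If all correct agents hold bit $0$, then $y,y'\le t$ and $x_v=0$. If they all hold bit $1$, then $y,y'\ge|L_v|-t$ and $x_v=N$. If $L_v$ has no faulty member, then all compute the same $x_v$, and for $\F=\Cr$ it is even.

In every case the values of $x_v$ differ by at most $1$. For $\F=\By$ this holds because the values of $y$ differ by at most $t$. For $\F=\Cr$, let $Y$ be the number of members of $L_v$ that start round $r$ alive and with bit $1$. Every listener has $Y-t\le y\le Y\le y'\le Y+t$. At most one threshold lies in $[Y-t,Y+t]$. It lies on one side of $Y$, so it can make only one of the two summands vary.

The outputs therefore lie in a cube with carrier in $\sigma$. In the smallest such cube, an inner factor requires disagreement on its bit after the middle part, which accounts for $r-1$ faults. An expensive factor $Q_v$ requires one more fault, in $L_v$. So the cost is at most $f$.
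\end{proof}

\begin{theorem}[Synchronous solvability]\label{thm.char}
Let a colourless task, $\F\in\{\Cr,\By\}$ and $2\le r\le t+1$ be given. The following are equivalent, where protocols have $r$ rounds and tolerate $t$ failures of kind $\F$.
\begin{enumerate}
\item For some $N$ the grid complex $\G^\F_N(t,r)$ has a labelling.
\item The task is solvable for all sufficiently large $n$.
\item The task is solvable for some $n\ge t+\omega(\omega+2q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a labelling $g$, run the protocol of Proposition~\ref{prop.upper} and output $g(x)$ in place of $x$. The outputs lie in $g(Q)\in\Delta(\car Q)\subseteq\Delta(\sigma)$. So the first item implies the second. The second implies the third, and the third implies the first by Proposition~\ref{prop.lower}.
\end{proof}

\section{Round complexity}\label{sec.rounds}

In this section the task has finite index $k$. The key observation is that the relevant grid complex depends only on the residue of $t$ modulo $k$, once $t\ge k^2$.

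\begin{definition}[Admissible cube]
Let $0\le i<k$. A cube is \emph{$(k,i)$-admissible} if it has fewer than $k$ inner factors, or if it has exactly $k$ inner factors of which at most $i$ are expensive. A \emph{$(k,i)$-labelling} is a labelling of these cubes, for some $N$.
\end{definition}

\begin{lemma}\label{lem.stable}
Let $r\ge k+1$ and $0\le i<k$. Then $\cost_r Q\le k(r-1)+i$ if and only if $Q$ is $(k,i)$-admissible.
\end{lemma}
\begin{proof}
With fewer than $k$ inner factors the cost is at most $(k-1)r\le k(r-1)$. With more than $k$ it is at least $(k+1)(r-1)\ge k(r-1)+k$. With exactly $k$ it is $k(r-1)$ plus the number of expensive factors.
\end{proof}

\begin{definition}[Offset]
The \emph{offset} $j_\F$ is the largest $i<k$ such that there is a $(k,i)$-labelling for failures of kind $\F$.
\end{definition}

\begin{lemma}\label{lem.offset}
The offsets exist, and $0\le j_\By\le j_\Cr<k$.
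\end{lemma}
\begin{proof}
There is a carried map on $|\skel^{k-1}\In|$, so Lemma~\ref{lem.cont} labels the cubes with fewer than $k$ inner factors. The other $(k,0)$-admissible cubes are single points $x$ that lie in none of these. We give such an $x$ any vertex of $\Delta(\supp x)$. So there is a $(k,0)$-labelling.

Let $g$ be a Byzantine $(k,i)$-labelling with grid size $N$. The coordinatewise map $x\mapsto\lfloor x/2\rfloor$ sends each crash cube of grid size $2N$ onto a Byzantine cube. It creates no new inner or expensive factors, and it does not enlarge the carrier. Hence $x\mapsto g(\lfloor x/2\rfloor)$ is a $(k,i)$-labelling for crashes.
\end{proof}

Proposition~\ref{prop.upper} uses a number of agents that is a multiple of $t$. For crashes, a constant number of correct agents is enough. The idea is that the adversary either spends nearly all its crashes early, or leaves at most $k$ values. In the first case small groups suffice, and in the second case approximate agreement suffices. The agents need not agree on which case they are in.

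\begin{proposition}\label{prop.few}
Suppose that there is a $(k,i)$-labelling for crashes. Then there is a constant $c$ such that, whenever $r\ge k+1$, $t=k(r-1)+i$ and $n\ge t+c$, the task is solvable in $r$ rounds against $t$ crashes.
\end{proposition}
\begin{proof}
Let $g$ be the labelling and $N$ its grid size. Fix $s\ge k+1$ with $2^{s-1}\ge2N$. For $r\le s$ the number $t$ is bounded, and the claim follows from Proposition~\ref{prop.upper} and Lemma~\ref{lem.stable}. So let $\ell=r-s\ge1$.

\emph{The first $\ell$ rounds.} We use the minimum rule of \cite{CHLT}. In each round a fixed group $W$ of $t+1$ agents broadcasts its current values, initially the inputs, and every agent adopts the least value received. Call the agents that have not crashed in these rounds \emph{survivors}, and let $\tau\subseteq\sigma$ be the set of their values. A round in which $f$ members of $W$ crash leaves at most $f+1$ values, and later rounds add none. So at least $|\tau|-1$ members of $W$ crash in each of the $\ell$ rounds.

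A survivor raises an \emph{alarm} if in round $\ell$ it missed fewer than $k(\ell-1)$ members of $W$. We note two facts.
\begin{itemize}
\item[(a)] If $|\tau|>k$, then nobody raises an alarm, and at most $t-k\ell=k(s-1)+i$ agents outside $W$ are faulty.
\item[(b)] If some survivor raises no alarm, then at most $t-k(\ell-1)=ks+i$ agents outside $W$ are faulty.
\end{itemize}

\emph{The last $s$ rounds.} Two protocols run in parallel on the adopted values. The first is the $s$-round protocol of Proposition~\ref{prop.upper} for $ks+i$ crashes. Its senders are chosen outside $W$, and their number is a constant. A sender that has already crashed counts as having a value in $\tau$ and crashing at the start. Let $z\in\{0,\dots,N\}^V$ be an agent's output from this protocol.

In the second protocol all agents send. They first broadcast their values, and each forms a bit for every $v$ that says whether it received $v$. They then regard these bits and the alarm bit as real numbers. For $s-1$ rounds they broadcast these numbers and replace each by the midpoint of the least and the greatest version received. All listeners receive a common version from a correct agent, so each round at least halves the range. Let $y_v$ be $N$ times the result for $v$, and let $\lambda$ be $2N$ times the result for the alarm, both rounded down. Among the correct agents, each of $y_v$ and $\lambda$ varies by at most $1$. Also $\supp y\subseteq\tau$, and if $v$ is the adopted value of a correct agent, then all have $y_v=N$.

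An agent outputs $g(x)$, where
\[ x_v=\max\big(\min(z_v,\,2N-\lambda),\ \min(y_v,\,\lambda)\big). \]

\emph{Correctness.} We first show that the points $x$ lie in one cube with carrier in $\tau$. If all survivors raise an alarm, then $\lambda=2N$ and $x=y$, and this is clear. Otherwise, by (b), the points $z$ lie in a cube with carrier in $\tau$. Then $\supp x\subseteq\tau$, and each $x_v$ varies by at most $1$. Either all correct agents have $\lambda\le N$, or all have $\lambda\ge N$. In the first case a coordinate in which all $z$ equal $N$ is one in which all $x$ equal $N$. In the second case the same holds with $y$.

If $|\tau|\le k$, this cube has fewer than $k$ inner factors, so it is admissible. If $|\tau|>k$, then by (a) we have $\lambda=0$ and $x=z$, and these points lie in a cube $Q$ with carrier in $\tau$ and $\cost_s Q\le k(s-1)+i$. This cube is admissible by Lemma~\ref{lem.stable}. In both cases the outputs form a simplex of $\Delta(\tau)\subseteq\Delta(\sigma)$.
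\end{proof}

\begin{theorem}[Exact round complexity]\label{thm.main}
For every colourless task of finite index $k$ there is a constant $c$ such that the following holds for all $t\ge k^2$.
\begin{itemize}
\item With $t$ crash failures and $n\ge t+c$, the round complexity is $\lceil(t-j_\Cr)/k\rceil+1$.
\item With $t$ Byzantine failures and $n\ge ct$, the round complexity is $\lceil(t-j_\By)/k\rceil+1$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $t=k(r-1)+i$ with $0\le i<k$. Then $k+1\le r\le t+1$. The formula gives $r$ if $i\le j_\F$, and $r+1$ otherwise. We take $c$ large enough for Proposition~\ref{prop.lower}. We also fix a $(k,j_\F)$-labelling, which restricts to a labelling for every smaller residue.

\emph{At least $r$ rounds are needed.} Every cube with a carrier of dimension at most $k$ has $\cost_{r-1}Q\le k(r-1)\le t$. By Proposition~\ref{prop.lower} and Lemma~\ref{lem.cont}, a protocol with $r-1$ rounds would give a carried map on $|\skel^k\In|$. There is no such map.

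\emph{If $i>j_\F$, then $r+1$ rounds are needed.} By Proposition~\ref{prop.lower} and Lemma~\ref{lem.stable}, a protocol with $r$ rounds would give a $(k,i)$-labelling.

\emph{If $i\le j_\F$, then $r$ rounds suffice.} For crashes this is Proposition~\ref{prop.few}. For Byzantine failures we apply the fixed labelling to the output of Proposition~\ref{prop.upper}, using Lemma~\ref{lem.stable}. The grid size does not depend on $t$, and so neither does the constant.

\emph{In any case $r+1$ rounds suffice.} Apply the previous case to $t'=kr$, which has residue $0$. Since $t<t'\le t+k\le2t$, this only changes the constant $c$.
\end{proof}

If the index is infinite, Lemma~\ref{lem.cont} labels all cubes for one grid size. Two rounds then suffice for both kinds of failure when $n\ge ct$, again with $c$ depending on the task.

\section{Computing offsets}\label{sec.offsets}

We use the following form of Sperner's lemma: a continuous map from a simplex to itself that sends every face into itself is onto.

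\subsection{Set agreement}

In \emph{$k$-set agreement} on $q>k$ values, $\In$ is the full simplex on $V$, and $\Delta(\sigma)$ consists of the non-empty subsets of $\sigma$ with at most $k$ elements. By Sperner's lemma its index is $k$.

\begin{corollary}\label{cor.set}
Both offsets of $k$-set agreement are $k-1$. For $t\ge k$ and $n\ge28q^2t$, Byzantine $k$-set agreement on $q>k$ values takes exactly $\lfloor t/k\rfloor+1$ rounds.
\end{corollary}
\begin{proof}
Take $\F=\By$, $N=1$ and $g(x)=\min\supp x$. Here every inner factor is expensive. On a cube with $d$ inner factors, $g$ takes at most $d+1$ values: the $d$ inner coordinates and the least $v$ with $Q_v=\{1\}$. All of them lie in the carrier. So $g$ labels the cubes with fewer than $k$ inner factors, and these are all the $(k,k-1)$-admissible cubes. Lemma~\ref{lem.offset} now gives both offsets.

For $r=\lfloor t/k\rfloor+1$, a cube of cost at most $t$ has at most $t/r<k$ inner factors. So $g$ labels $\G^\By_1(t,r)$, and Proposition~\ref{prop.upper} applies. The number of senders is at most
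\[ 2q(qt+1)+20q^2t+q(3t+1)+2q(2t+1)\le(22q^2+12q)t\le28q^2t. \]
The lower bound is the first step in the proof of Theorem~\ref{thm.main}. That step needs only $t\ge k$ and $n\ge t+\omega(\omega+2q)=t+3q^2$.
\end{proof}

\subsection{Agreement on a cycle}

In \emph{approximate agreement on the cycle} $C_m$, where $m\ge4$, the inputs are arbitrary vertices of the cycle. The outputs must be equal or adjacent, and they must lie on shortest paths between inputs \cite{AER}. So $\In$ is the full simplex on the $m$ vertices, $\Out=C_m$, and $\Delta(\sigma)$ is the union of all shortest paths between vertices of $\sigma$.

\begin{corollary}\label{cor.cycle}
For each $m\ge4$ there is a constant $c$ such that, for $t\ge4$, approximate agreement on $C_m$ has the following round complexity.
\[
\begin{array}{l|ccc}
& m=4 & 5\le m\le8 & m\ge9\\ \hline
\text{crashes, } n\ge t+c & \lfloor t/2\rfloor+1 & \lfloor t/2\rfloor+1 & \lceil t/2\rceil+1\\
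\text{Byzantine, } n\ge ct & \lfloor t/2\rfloor+1 & \lceil t/2\rceil+1 & \lceil t/2\rceil+1
\end{array}
\]
\end{corollary}
\begin{proof}
Sending each edge of $\In$ to a shortest path gives a carried map $f$ on $|\skel^1\In|$. Any carried map sends the loop $C_m\subseteq\In$ once around $\Out$, although this loop is contractible in $|\skel^2\In|$. So the index is $2$. Let $b=8$ for crashes and $b=4$ for Byzantine failures. By Theorem~\ref{thm.main} it suffices to show that there is a $(2,1)$-labelling if and only if $m\le b$.

In each square of $X^2$, the $(2,1)$-admissible cubes are the points and unit edges on certain grid lines. These are all the lines if $\F=\By$, and the lines at even positions if $\F=\Cr$. The lines divide the square into cells, each bounded by $b$ unit edges.

Let $m>b$, and suppose that there is a labelling. It maps the boundary of each cell to a closed walk of length at most $b$ in $\Delta(\sigma)$, where $\sigma$ is the support of the interior of the square. This walk has winding number $0$, so it is contractible in $\Delta(\sigma)$. The labelling thus extends continuously to $X^2$. This gives a carried map on $|\skel^2\In|$, which is impossible.

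Let $m\le b$. Identify $|C_m|$ with $\mathbb R/m\mathbb Z$, and put $\psi=f\circ\mu$ on $X^1$, with $\mu$ as in \eqref{eq.mu}. The map $\mu$ sends the boundary of each square either into an edge of $\In$ or once around a triangle of $\In$. Three shortest paths have total length at most $3m/2$, so $\psi$ has winding number $0$ or $\pm1$ on that boundary. If it is $0$, extend $\psi$ over the square inside $\Delta(\sigma)$. Otherwise $\Delta(\sigma)$ is the whole cycle. In that case extend $\psi$ to the square without its centre, in such a way that on a small disc it equals $\pm m\vartheta/(2\pi)$, where $\vartheta$ is the angle around the centre.

Take $N$ large, with $N$ odd if $\F=\By$ and $N\equiv2\pmod4$ if $\F=\Cr$. The centre of each square is then the centre of a cell. Seen from this centre, every admissible edge subtends an angle of at most $2\pi/b$. So $\psi$ maps each admissible edge inside one of the discs to an arc of length at most $m/b\le1$. By uniform continuity away from the centres, the other admissible edges also go to arcs of length at most $1$. Each such arc lies in $|\Delta(\car Q)|$, where $Q$ is the edge. Hence $g(x)=\lfloor\psi(x/N)\rfloor$ is a labelling.
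\end{proof}

\subsection{Every offset occurs}

\begin{proposition}\label{prop.all}
For all $0\le j<k$ there is a task of index $k$ with $j_\By=j_\Cr=j$.
\end{proposition}
\begin{proof}
Let $\In$ be the full simplex on $k+1$ values, and let $N=8k+1$. Let $\Out$ consist of the non-empty subsets of the Byzantine $(k,j)$-admissible cubes of grid size $N$. Let $\Delta(\sigma)$ be the part formed by the cubes with carrier in $\sigma$. The identity is a $(k,j)$-labelling. By Lemma~\ref{lem.cont} the index is at least $k$.

Write $Y$ for $X$ scaled by $N$, with its subdivision into unit cells. Extending the inclusion of vertices affinely maps $|\Out|$ into the cells of $Y$ of dimension below $k$. A carried map on $|\In|$ would thus contradict Sperner's lemma. So the index is $k$, and $j_\By\ge j$. By Lemma~\ref{lem.offset} it remains to exclude a $(k,j+1)$-labelling $g$ for crashes, where $j+1<k$.

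In the grid of such a $g$, consider the \emph{coarse cells}, which have side $2$ and even corners. All unit cubes in coarse cells of dimension at most $j+1$ are admissible. Multilinear interpolation of $g$ therefore gives a map $\psi$ from the coarse $(j+1)$-skeleton to $Y$. Its values lie in the convex hulls of the cubes of $\Out$.

For a coarse cell $E$, take the smallest axis-parallel box that contains the image of the $(j+1)$-skeleton of $E$. Let $B(E)$ be its intersection with $Y$. This is a union of unit cells. It is contractible, being star-shaped about the top corner of the box. It grows with $E$, and the supports of its points lie in the support of the interior of $E$. Any two grid points in the $(j+1)$-skeleton of $E$ are joined in it by at most $4k$ unit edges. So the box has sides of length at most $4k$.

Call $E$ \emph{central} if every point of $B(E)$ has $k$ coordinates strictly between $0$ and $N$. Faces of central cells are central. By the definition of $\Out$, the map $\psi$ sends a central cell $E$ of dimension $j+1$ into the $j$-skeleton of $B(E)$.

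We extend $\psi$ over the coarse cells of dimension $d=j+2,\dots,k$ in turn, sending each $E$ into $B(E)$. We also send each central $E$ into the $(d-1)$-skeleton of $B(E)$. This is possible because its boundary already goes into the $(d-2)$-skeleton. By cellular approximation, the inclusion of the $(d-2)$-skeleton of a contractible cell complex in its $(d-1)$-skeleton is null-homotopic.

The point $z=(N,N/2,\dots,N/2)$ is the centre of a $k$-dimensional unit cell of $Y$. If $z\in B(E)$, then $E$ is central, because $N/2>4k$. So $\psi$ misses $z$. Identifying its domain and $Y$ with $|\In|$, we obtain a map that sends every face into itself and is not onto. This contradicts Sperner's lemma.
\end{proof}

\section{Comparison to the literature}\label{sec.lit}

\paragraph{Synchronous crashes.}
Chaudhuri, Herlihy, Lynch and Tuttle \cite{CHLT} prove the bound $\lfloor t/k\rfloor+1$ for set agreement by merging chains of runs. Section~\ref{sec.lower} uses their idea. What we add is an exact count of the faults on each cube, with the last round counted separately, and a construction that covers Byzantine failures too. The connectivity arguments of \cite{HRT,HR} and the simulation of \cite{Gafni} give the first lower bound in the proof of Theorem~\ref{thm.main}. Together with set agreement followed by approximate agreement, they give the estimate $t/k+O(1)$ for crashes, with an error that depends on the task. We do not claim that estimate as new. These methods do not give the offset: all cycles in Corollary~\ref{cor.cycle} have the same index and homeomorphic output complexes.

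\paragraph{Byzantine set agreement.}
Mendes and Herlihy \cite{MH} state that $\lceil t/k\rceil+1$ rounds are necessary when $t\ge k$, for a finite set of more than $k$ input values. Corollary~\ref{cor.set} contradicts this whenever $k$ does not divide $t$ and $n\ge28q^2t$. Example~\ref{ex.22} is a counterexample that can be checked without the rest of this paper. As far as we can see, the discrepancy lies in their interpretation operator (Definition~5.6 of the arXiv version). It identifies certain states that differ in the contribution of one process, whereas a protocol may treat such states differently. Their upper bound is stated for fewer agents than ours, and our results do not bear on it.

\paragraph{Agreement on graphs.}
For cycles and crashes, Alistarh, Ellen and Rybicki \cite{AER} give a lower bound of $\lfloor t/2\rfloor+1$ rounds, and an upper bound that exceeds it by the logarithm of the diameter. Corollary~\ref{cor.cycle} closes this gap for $t\ge4$ and $n\ge t+c$. Maps from cubical grids to graphs are the subject of discrete homotopy theory, where cycles of length at most four are contractible \cite{BKLW}. This is the Byzantine threshold found above. The averaging steps in our protocols are standard in approximate agreement \cite{DLPSW}.

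\paragraph{Dead agents and incorrect agents.}
Work following \cite{vDK} has supplied a complete axiomatization \cite{RDK}, and a bisimulation for the language with atoms for being alive \cite{BDKR}. We have studied the underlying systems and have not used the logical language. Within its hypotheses, Theorem~\ref{thm.char} makes the suggested analogy between dead and incorrect agents precise. Outside them Byzantine systems can behave very differently. For general tasks, five agents and sufficiently many Byzantine faults, solvability is undecidable \cite{Five}.

\section{Further research}\label{sec.further}

\paragraph*{Fewer correct agents.}
Our constants depend on the task, and we have not optimized them. It is open to us how round complexity behaves when nearly all agents may crash. It is also open how few agents suffice for Byzantine set agreement in $\lfloor t/k\rfloor+1$ rounds.

\paragraph*{One round.}
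Proposition~\ref{prop.lower} holds for $r=1$, but our protocols need a second round to separate the coordinates. We have no comparable description of the tasks that are solvable in one round.

\paragraph*{Early decisions.}
We have measured the worst case over all runs. One would also like to know the time needed in runs with only $f<t$ faults, and whether the same offsets appear there.

\paragraph*{Knowledge.}
A coordinate of the grid resembles a graded form of knowledge that a value was proposed. It would be useful to express these coordinates in an extension of the three-valued language of \cite{vDK}, so that the absence of a labelling becomes a statement about what live agents cannot know.

\end{document}
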